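# The Adaptive Complexity of the Best Possible Approximation: Submodular Maximization over Any Down-Closed Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

Balkanski and Singer showed that about $\log n$ rounds of parallel queries are necessary and sufficient to approximate a monotone submodular function within a constant factor under a cardinality constraint. Since then, sequential guarantees have been parallelized one algorithm at a time. We prove a general parallelization theorem.

For a down-closed polytope $P\subseteq[0,1]^n$, let $\alpha(P)$ be the ratio above which maximizing a nonnegative submodular function over large refinements of $P$ takes exponentially many value queries, however adaptively they are made. Fix $\epsilon>0$.

- A single algorithm, given any explicit $P$ that contains the unit vectors, finds a fractional $(\alpha(P)-\epsilon)$-approximation in $O(\log n)$ rounds of polynomially many queries.
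- On monotone functions the same algorithm attains, up to $\epsilon$, the corresponding monotone threshold of $P$.

So on every class of such polytopes that is closed under refinement, any ratio achievable with $2^{o(n)}$ sequential queries is achievable, up to $\epsilon$, in $O(\log n)$ rounds. For matroids the solution can be made integral. In particular, the optimal ratio for non-monotone functions under a matroid constraint needs only logarithmic adaptivity.

The proof does not simulate a sequential algorithm. It turns any input on which the parallel algorithm does badly into an instance that is hard for every algorithm. We count only queries, and the dependence on $\epsilon$ is not explicit.

## 1 Introduction

This paper asks how many rounds of queries it takes to approximate the maximum of a submodular function as well as any query-efficient algorithm can.

The study of rounds began with Balkanski and Singer [BS18], whose motivation came from learning. One batch of samples does not give a constant approximation for a monotone function under a cardinality constraint [BRS17]. They proved that $O(\log n)$ batches give a ratio close to $1/3$, and that every constant ratio needs $\Omega(\log n/\log\log n)$ batches. Their larger aim was to understand what access to a function is necessary and sufficient for optimizing it.

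### 1.1 Adaptivity and the sequential benchmark

An algorithm is *$r$-adaptive* if its value queries come in $r$ batches, each chosen using only the answers to earlier batches. Computation between batches is free.

Let $f:2^N\to\mathbb R_{\ge0}$ be submodular, with $|N|=n$. Its multilinear extension $F(x)$ is the expected value of a set that contains each $e$ independently with probability $x_e$. The constraint is a known down-closed polytope $P\subseteq[0,1]^N$, and $\mathtt{OPT}=\max_{x\in P}F(x)$. We assume that the *covering number*
$$\nu=\min\{\lambda\ge1:\ \mathbf 1/\lambda\in P\}$$
is finite. It equals $n/k$ for a cardinality constraint, and it is at most $n$ whenever $P$ contains the unit vectors.

Hardness is a property of a family of constraints, and we use the family introduced by Vondrák [Von13]. For $S\subseteq N\times[m]$ let $S_e=\{c:(e,c)\in S\}$. The *$m$-th refinement* of $P$ is
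$$P[m]=\{S\subseteq N\times[m]:\ (|S_e|/m)_{e\in N}\in P\}.$$
Its fractional version $P^{(m)}\subseteq[0,1]^{N\times[m]}$ consists of the points whose averages over the classes $\{e\}\times[m]$ lie in $P$.

**Definition.** *A ratio $\beta$ is **hard** for $P$ if there is $c>0$ such that, for all large $m$, no randomized algorithm with at most $2^{cm}$ queries has expected ratio $\beta$ on $P[m]$ for all nonnegative submodular functions. The **threshold** $\alpha(P)$ is the infimum of the hard ratios. The threshold $\alpha^{\rm mon}(P)$ is defined in the same way for monotone functions.*

The algorithms in this definition may be fully sequential.

### 1.2 The landscape of parallel approximations

For monotone functions, the optimal ratio $1-1/e$ can be approached in $O(\log n)$ rounds under a cardinality constraint [BRS19a, EN19, FMZ19, CQ19a]. Under a matroid of rank $k$, $O(\log n\log k)$ rounds suffice [BRS19b, CQ19b]; see also [ENV19]. Without constraints, the optimal ratio $1/2$ can be approached in a number of rounds independent of $n$ [CFK19, ENV18, EN26].

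For constrained non-monotone functions the picture is different. To our knowledge, the best published ratio in polylogarithmically many rounds is $1/e-\epsilon$ [ENV19, EN20, CCK25]. Sequential algorithms reach $0.401$ [BF24], and a recent preprint identifies the optimal sequential ratio in the worst case over down-closed constraints and over matroids [arX26]. Particular constraints can be easier than the worst case, and for most of them the optimal ratio is unknown.

*Is there a constraint for which long chains of queries buy a better approximation?*

### 1.3 Main result

For down-closed polytopes, with the benchmark above, the answer is no.

**Theorem 1.** *For every $\epsilon>0$ there are a constant $c_\epsilon$ and a randomized algorithm with the following guarantee. Given a down-closed polytope $P\subseteq[0,1]^n$ with covering number $\nu$ and a value oracle for a nonnegative submodular $f$, it makes $n^{O(1)}(2\nu)^{c_\epsilon}$ queries in $c_\epsilon\log(2\nu)$ rounds. It returns $x\in P$ with*
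$$\mathbb E\,F(x)\ \ge\ (\alpha(P)-\epsilon)\,\mathtt{OPT}.$$
*If $f$ is monotone, the same holds with $\alpha^{\rm mon}(P)$.*

The algorithm does not need to know the threshold. Both corollaries below also hold for monotone functions.

**Corollary 2.** *For every such $P$, every $\epsilon>0$ and all large $m$, the discrete problem on $P[m]$ has an $(\alpha(P)-\epsilon)$-approximation with $\mathrm{poly}(m)$ queries in $O_\epsilon(\log2\nu)$ rounds. An $(\alpha(P)+\epsilon)$-approximation needs $2^{\Omega(m)}$ queries in any number of rounds.*

**Corollary 3.** *Let $\mathcal C$ be a class of down-closed polytopes that contain the unit vectors, closed under $P\mapsto P^{(m)}$. Suppose some algorithm with $2^{o(n)}$ queries finds, on $\mathcal C$, a possibly fractional point of expected value at least $\alpha$ times that of the best feasible set. Then for every fixed $\epsilon>0$, a fractional $(\alpha-\epsilon)$-approximation on $\mathcal C$ can be found with polynomially many queries in $O(\log n)$ rounds. For matroid polytopes the output can be taken to be an independent set.*

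Examples of such classes are the loopless uniform, partition, laminar and general matroids, the polytopes given by $d$ knapsack inequalities in which every item fits, and all down-closed polytopes that contain the unit vectors.

| Problem | Earlier ratio and rounds | Ratio here, in $O(\log n)$ rounds |
|---|---|---|
| monotone, matroid | $1-1/e-\epsilon$ in $O(\log n\log k)$ | $1-1/e-\epsilon$ |
| non-monotone, cardinality | $1/e-\epsilon$ in $O(\log n)$ | optimal $-\,\epsilon$ |
| non-monotone, matroid or fractional packing | $1/e-\epsilon$ in polylog | optimal $-\,\epsilon$ |
| a given polytope $P$, fractional | no instance-specific bound | $\alpha(P)-\epsilon$ |

*Table 1: Ratios for fixed $\epsilon$. The optimal ratios in rows two and three are at least $0.401$ [BF24].*

**Scope.** By [BS18], the bound $O(\log n)$ cannot be improved by more than a factor $\log\log n$. The slack $\epsilon$ cannot be removed [LLV20]. The constraint must be known, since independence oracles alone force polynomially many rounds [KUW88, BRS19b].

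The constant $c_\epsilon$ comes from a compactness argument, and we have no explicit bound on it. We do not analyze running time. We claim nothing about polytopes that are not down-closed, or about the optimal ratio for integral problems with an integrality gap, such as matchings.

### 1.4 Adaptive sampling is enough

Every query of our algorithm is a sample from a product distribution chosen from earlier rounds. Theorem 1 therefore answers the learning question of [BS18] for every down-closed polytope. In the worst case over objectives, $O(\log2\nu)$ batches of adaptive samples do as well, up to $\epsilon$, as any subexponential number of sequential queries does on its refinements.

### 1.5 Technical overview

**The algorithm.** We search for a known point $y\in P$ that imitates the unknown optimum $o$. A constant number of gradient vectors $\psi$, which themselves depend on $y$, should satisfy $\langle\psi,o\rangle\approx\langle\psi,y\rangle$. We call such a point *calibrated*.

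The algorithm cannot check these conditions, so it branches on which one fails and makes a multiplicative update. On one branch a relative entropy drops by a constant at every step, so a calibrated point appears within depth $O(\log 2\nu)$. At each node the algorithm evaluates a constant number of candidate solutions.

**Hardness.** Given a calibrated point, we plant a random $y_e$ fraction of the copies of each element $e$. Planted copies act like $o$. Calibration says that, to first order, they look like the other copies. After an exact repair of this approximate symmetry, no algorithm can find them. It is then left with solutions that our algorithm has essentially already evaluated.

Three difficulties arise. The repair needs bounded dimension, so we group elements into cells. Averaging over cells can leave $P$, which we control by a regularity lemma. Finally, $y_e$ may be arbitrarily small while $f$ is non-monotone and far larger than $\mathtt{OPT}$ outside $P$. This is what makes the repair delicate.

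### 1.6 Paper organization

Section 2 gives the algorithm, and Section 3 proves its optimality. Appendix A credits the techniques we build on. Appendix B proves the repair lemma.

## 2 The Algorithm Is $O(\log 2\nu)$-Adaptive

Products and minima of vectors are coordinatewise, and $|X|$ is the sum of the coordinates of $X$. A continuous function $G$ on a box is *DR* if $G(x+v)-G(x)$ is nonincreasing in $x$ for every $v\ge0$. Equivalently, all its second partial derivatives, taken as distributions, are nonpositive. Such a function is concave along nonnegative directions. Since $F$ is DR and nonnegative, we have the following.

- **(F1)** If $x\in\lambda P\cap[0,1]^N$ and $\lambda\ge1$, then $F(x)\le\lambda\,\mathtt{OPT}$.
- **(F2)** If $-tx\le x'-x\le t(\mathbf 1-x)$, then $F(x')\ge(1-t)^2F(x)$.
- **(F3)** If $x\in P$, then $\sum_ex_e(\partial_eF(x))_+\le\mathtt{OPT}$.

Fact (F1) is concavity along a ray. For (F2), move from $x$ to $x\wedge x'$ and then to $x'$; each segment can be stretched by $1/t$ inside the cube. For (F3), use $F(x\mathbf 1_A)\ge\sum_{e\in A}x_e\partial_eF(x)$ with $A=\{e:\partial_eF(x)>0\}$.

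Fix a small $\epsilon>0$ and put $C=\epsilon^{-2}$ and $\gamma=\epsilon^3$. The algorithm has one more parameter, a large integer $M$ that depends only on $\epsilon$. Put $\delta=\epsilon/M^3$. Until Section 2.4 we assume exact access to $F$ and $\nabla F$.

**Normalization.** The value $v_0=F(\mathbf 1/2\nu)$ satisfies $v_0\le\mathtt{OPT}\le\max f\le4\nu v_0$, by (F2) and concavity. Trying $O(\log 2\nu)$ scalings in parallel, we may assume $1/2\le\mathtt{OPT}\le1$.

Now replace $F$ by $x\mapsto F(\epsilon\mathbf 1/\nu+(1-\epsilon)x)$. This is again the multilinear extension of a nonnegative submodular function, monotone if $f$ is. The substitution maps $P$ into $P$, and by (F2) it lowers $\mathtt{OPT}$ by at most $2\epsilon$. By (F3) for the original function, the numbers $g_e=(\partial_eF(0))_++1/n$ of the new one satisfy
$$\partial_eF\le g_e,\qquad \sum_eg_e\le L:=\lceil2\nu/\epsilon\rceil .$$

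### 2.1 Searching for a calibrated state

A *pair* $(e,w)$ consists of an element $e$ and a label $w\in\{g_ej/L:j\in[L]\}$. For a nonnegative vector $p$ indexed by pairs, let $y(p)_e=\sum_wp(e,w)/w$. Let
$$\mathcal Y=\{p\ge0:\ |p|\le2,\ y(p)\in P\}.$$
A *state* is a strictly positive vector in $\mathcal Y$.

Let $o^*$ be an optimal point. Order $N$, and put $W_e=\partial_eF(o^*_{<e})$, where $o^*_{<e}$ keeps the coordinates before $e$. If $o_e^*>0$, then $W_e\ge\partial_eF(o^*)\ge0$ by optimality. Telescoping gives $\langle W,o^*\rangle\le1$ and
$$F(x)\ge\mathtt{OPT}-\langle W,o^*-x\rangle\qquad(0\le x\le o^*).\tag{1}$$
Let $w_e$ be the least label of $e$ with $w_e\ge W_e$. Define $p^*(e,w_e)=w_eo_e^*$, and $p^*=0$ on other pairs. Then $y(p^*)=o^*$ and $|p^*|\le1+\sum_eg_e/L\le2$, so $p^*\in\mathcal Y$.

A *test* is a vector $\phi$ indexed by pairs, with entries in $[-1,1]$. Each state $p$ will have a list of $O_M(1)$ tests. The state is *calibrated* if $|\langle\phi,p^*-p\rangle|\le\delta$ for all of them.

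Let $D(p\|p')=\sum(p\ln(p/p')-p+p')$. The *children* of $p$ are the $D$-projections onto $\mathcal Y$ of $p\,e^{\pm\delta\phi/4}$, for all tests $\phi$ of $p$. They are again states. The root is $p_0(e,w)=g_e/L^3$. It is a state because $|p_0|\le1/L$ and $y(p_0)\le\mathbf 1/L$.

**Lemma 4.** *Some state of depth at most $8(6\ln L+1)/\delta^2$ is calibrated.*

*Proof.* We have $p^*\le L^3p_0$, so $D(p^*\|p_0)\le6\ln L+1$. Suppose $p$ is not calibrated, say $\langle\phi,p^*-p\rangle>\delta$ after a change of sign. With $t=\delta/4$,
$$D(p^*\|pe^{t\phi})-D(p^*\|p)\le-t\langle\phi,p^*-p\rangle+2t^2\le-\delta^2/8 .$$
Projecting onto $\mathcal Y$ does not increase the divergence from $p^*$, and $D\ge0$. ∎

### 2.2 From a state to weights and a smoothed objective

Fix a state $p$. Let $\mu_e=\sum_wp(e,w)$, let $\hat y$ maximize $\sum_e\mu_e\ln x_e$ over $P$, and put $\omega_e=\mu_e/\hat y_e+1/n$. First-order optimality gives
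$$\langle\omega,x\rangle\le3\qquad(x\in P).$$

Let $d_e=(\partial_eF(\epsilon\hat y))_+$, so that $\langle d,\hat y\rangle\le1/\epsilon$ by (F3). A pair is *bad* if $w<\epsilon\omega_e$ or $d_e>C\omega_e$, and *good* otherwise. Since $\mu_e\le\omega_e\hat y_e$, the $p$-mass of the bad pairs is at most
$$\epsilon\langle\omega,y(p)\rangle+\langle d,\hat y\rangle/C\le4\epsilon .$$
The first test of $p$ is the indicator of the bad pairs.

Let $y^\circ_e=\sum_{w\text{ good}}p(e,w)/w$ and $N'=\{e:y_e^\circ>0\}$. From now on vectors are supported on $N'$. Let $y_e$ be the largest power $(1-\epsilon)^j$, $j\ge1$, that is at most $y_e^\circ$. For the analysis, put $o_e=o_e^*y_e/y_e^\circ$ if $(e,w_e)$ is good, and $o_e=0$ otherwise. Both $y$ and $o$ lie in $P$.

A vector $\psi$ with $|\psi_e|\le M^2\omega_e$ defines a test, equal to $\epsilon\psi_ey_e/(M^2wy_e^\circ)$ on good pairs and to $0$ on bad ones. Its inner product with $p^*-p$ is $\epsilon M^{-2}\langle\psi,o-y\rangle$. So if this test is on the list of a calibrated state, then
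$$|\langle\psi,o-y\rangle|\le2/M.\tag{2}$$
Half of this bound is reserved for sampling error.

Let $\tau$ be the sum of two independent uniform variables on $[0,\epsilon/2]$, and define
$$G(x)=\mathbb E_\tau\,F\big(\epsilon\hat y+\tau y+(1-4\epsilon)x\big),\qquad x\in[0,1+2\epsilon]^{N'} .$$
The argument of $F$ lies in the unit cube. It lies in $P$ if $x$ does.

**Lemma 5.** *The function $G$ is multilinear, nonnegative and DR. Moreover:*

*(a) $\partial_eG\le C\omega_e$, so $G(x)\le G(x')+C\langle\omega,x-x'\rangle$ whenever $x'\le x$.*

*(b) If $x\in\lambda P$ with $\lambda\ge1$, then $G(x)\le\lambda$ and $\sum_{e,e'}y_ey_{e'}|\partial_e\partial_{e'}G(x)|\le8\lambda/\epsilon^2$.*

*(c) If $p$ is calibrated, then $G(o)\ge\mathtt{OPT}-15\epsilon$.*

*Proof.* For (a), $\partial_eG\le d_e$, and every $e\in N'$ has a good pair.

For (b), let $k(\tau)$ be the integrand in $G(x)$. By (F1), $0\le k\le\lambda$. All second derivatives are nonpositive, so the sum is at most
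$$-\mathbb E\,k''(\tau)=4\epsilon^{-2}\big(2k(\epsilon/2)-k(0)-k(\epsilon)\big)\le8\lambda/\epsilon^2 .$$

For (c), the bad pairs have $p^*$-mass at most $5\epsilon$. By (1), deleting them from $o^*$ costs at most $5\epsilon$. Two applications of (F2) give $G(o)\ge(1-4\epsilon)^2(1-\epsilon)^2(\mathtt{OPT}-5\epsilon)$. ∎

Give $N'$ the measure $\pi_e=\omega_ey_e$, whose total is at most $3$.

### 2.3 Cells, tests and candidates

The constructions below are carried out for all positive integers $s,r,K\le M$ with $r\ge\max(2s,1/\epsilon)$.

**Active elements.** Call $e\in N'$ *dense* if $y_e\ge1/s$ and *sparse* if $y_e\le r^{-2}$. Let $x^{\rm top}$ equal $1+\epsilon$ on dense elements, $ry_e$ on sparse elements and $0$ elsewhere. Then $x^{\rm top}\le ry$, so $G(x^{\rm top})\le r$.

Order the sparse elements by decreasing $y_e$. For a set $U$ of sparse elements, put
$$q^U_e=\partial_eG(x^{\rm top}+\mathbf 1_{U_{<e}})\ \ (e\in U),\qquad q^U_e=0\ \ (e\notin U).$$
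For sparse $e$, let $q_e$ be $q^U_e$ with $U$ the set of all sparse elements. For dense $e$, let $q_e=\partial_eG(x^{\rm top})$. The set $V$ of *active* elements consists of the dense or sparse $e$ with $q_e\ge-r^2\omega_e$.

**Lemma 6.** *(a) $\langle q^U,y\rangle\ge-1/r$ for every $U$.*

*(b) The dense or sparse elements outside $V$ have measure at most $5C/r$.*

*(c) If $e\in V$ and $x\le x^{\rm top}$, then $|\partial_eG(x)|$ and $|q^U_e|$ are at most $r^2\omega_e$.*

*Proof.* By multilinearity, each prefix sum of $q^U$ has the form $G(\cdot)-G(x^{\rm top})\ge-r$. The weights $y_e$ decrease and are at most $r^{-2}$, so summation by parts gives (a).

By (a) and Lemma 5(a), $\sum y_e(q_e)_-\le1+3C$ over sparse elements. Let $A$ be the set of dense elements with $q_e<0$. Then
$$0\le G(x^{\rm top}+\epsilon y\mathbf 1_A)\le r-\epsilon\sum_{e\in A}y_e(q_e)_- .$$
So the measure in (b) is at most $(1+3C+r/\epsilon)/r^2\le5C/r$.

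For (c), $\partial_eG(x)$, and $q_e^U$ when $e\in U$, lie between $q_e$ and $C\omega_e\le r^2\omega_e$. ∎

**Cells.** Let $Q=\{\xi\in\mathbb R_{\ge0}^V:\xi y\in P\}$. Norms and conditional expectations on $V$ are taken with respect to $\pi$. Averaging a point of $Q$ over the cells of a partition need not give a point of $Q$. The next lemma provides partitions for which it nearly does.

**Lemma 7.** *Without queries, one can construct partitions $\mathcal P_1,\dots,\mathcal P_{\bar k}$ of $V$ and finite sets $Q_1,\dots,Q_{\bar k}\subseteq Q$ with the following properties. Their number and sizes are bounded in terms of $\epsilon,s,K$. Each cell consists of sparse elements, or of dense elements with a common value of $y_e$. For every $\xi\in Q$ with $\xi\le K$ there are $\zeta_k\in Q_k$ with $\zeta_k\le\mathbb E[\xi|\mathcal P_k]$ and*
$$\frac1{\bar k}\sum_k\big\|\mathbb E[\xi|\mathcal P_k]-\zeta_k\big\|_1\le9\gamma .$$

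*Proof.* Let $\bar k=\lceil K^2/\gamma^2\rceil$. Let $\mathcal P_1$ have one cell for the sparse elements and one for each dense value of $y_e$.

Given $\mathcal P_k$, consider all $\mathcal P_k$-measurable functions $\zeta$ with values in $\gamma\mathbb Z\cap[0,K]$. Let $Q_k$ consist of their $L^2$ projections $\zeta^*$ onto $Q$. Since $Q$ is down-closed, $\zeta^*\le\zeta$. Let $\mathcal P_{k+1}$ refine $\mathcal P_k$ so that every $\zeta^*$ varies by at most $\gamma^2/K$ on each cell.

Fix $\xi$, and write $\xi_k=\mathbb E[\xi|\mathcal P_k]$. Round $\xi_k$ down to the grid to get $\zeta$, and put $\zeta_k=\zeta^*$ and $v=\zeta-\zeta^*\ge0$. The projection inequality $\langle v,\xi-\zeta^*\rangle\le0$ gives
$$\|v\|_2^2\le\langle v,\zeta-\xi\rangle\le\langle v,\xi_k-\xi\rangle\le\|v\|_2\|\xi_k-\xi_{k+1}\|_2+3\gamma^2 .$$
The last step uses that $v$ is within $\gamma^2/K$ of a $\mathcal P_{k+1}$-measurable function.

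Hence $\|v\|_2^2\le\|\xi_k-\xi_{k+1}\|_2^2+6\gamma^2$. The squared martingale increments sum to at most $3K^2$, so the average of $\|v\|_2^2$ is at most $9\gamma^2$. The average of $\|v\|_1$ is therefore at most $6\gamma$, and rounding adds $3\gamma$. ∎

Fix one of these partitions $\mathcal P=\mathcal P_k$. A cell is *large* if its measure is at least $\gamma/|\mathcal P|$. Let $I$ be the set of large dense cells, $J$ the set of large sparse cells, and $V_{\mathcal P}$ the union of all large cells. Let $\rho_i$ be the value of $y_e$ on $i\in I$.

**Candidates.** These are the points $\zeta y\mathbf 1_{V_{\mathcal P}}\in P$, for $\zeta\in Q_k$.

**Tests.** We add the tests defined by the following vectors $\psi$.

- **(T1)** $\omega\mathbf 1_{N'\setminus V_{\mathcal P}}$.
- **(T2)** $\nabla G(x)\mathbf 1_t$, for each $t\in I\cup J$ and each $x=\sum_{j\in J}X_jy\mathbf 1_j+\sum_{i\in I}u_i\mathbf 1_i$, where $X_j\in[0,r]$ and $u_i\in[0,1+\epsilon]$ are multiples of $1/r$.
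- **(T3)** $q^U$, for each union $U$ of cells in $J$.

By Lemma 6(c), all of them satisfy $|\psi_e|\le M^2\omega_e$.

### 2.4 The full algorithm

> **Algorithm 1: Calibrated-Search**
>
> Normalize $f$, and let the current level be $\{p_0\}$.
>
> **for** each depth up to the bound of Lemma 4, and all states of the current level in parallel:
>
> 1. Query $d$, and compute $y$.
> 2. Query $q$ for all $s,r$, and compute the partitions for all $K$.
> 3. Query all tests, and the value of $G$ at all candidates.
> 4. Put the children of the state in the next level.
>
> **return** $\epsilon\hat y+\tau y+(1-4\epsilon)x$ for the best candidate $x$ and a random $\tau$, mapped back through the normalization.

Each level takes three rounds. The depth is $O_\epsilon(\log2\nu)$ and the branching is $O_\epsilon(1)$, so there are $(2\nu)^{O_\epsilon(1)}$ states. Let $\mathtt{ALG}$ be the largest value of $G$ at a candidate, over all states.

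It remains to replace exact values by samples. Since $\max f\le4\nu v_0$, we can estimate $v_0$ within a factor of two. By Hoeffding's inequality, $\mathrm{poly}(n,\nu)$ samples then estimate any value or partial derivative within $\epsilon/(nM)$. We take enough samples that all estimates are accurate with probability $1-\epsilon$. Scalings for which $\sum g_e>L$ are abandoned.

We use upper estimates for $g$ and $d$ and lower estimates for $q$, so Lemmas 5(a) and 6(c) remain true. The bound $\sum g_e\le L$, the bound $5\epsilon$ in Lemma 5(c), and the bound in Lemma 6(b) all have room for the errors. Estimated test vectors are clipped to $\pm M^2\omega$. Their errors change $\langle\psi,o-y\rangle$ by at most $1/M$, which (2) allows. Choosing the best candidate loses at most $2\epsilon$.

## 3 No Sequential Algorithm Does Better

Let $\alpha$ stand for $\alpha(P)$, or for $\alpha^{\rm mon}(P)$ when $f$ is monotone. This section proves the following.

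**Proposition 8.** *If $M$ is large enough in terms of $\epsilon$, then on every normalized input, and in every run with accurate estimates, $\mathtt{ALG}\ge\alpha\cdot\mathtt{OPT}-42\epsilon$.*

### 3.1 The hiding lemma

A *calibrated model* consists of finite sets $I,J$, a vector $\rho\in(0,1)^I$, and functions $\Phi_Z(X,a,b)\ge0$ for $Z\subseteq J$. These are defined on $[0,\infty)^J\times[0,1+\epsilon]^I\times[0,1+\epsilon]^I$, have locally Lipschitz gradients, and satisfy three conditions.

- **(C1)** Each $\Phi_Z$ is DR. For $j\notin Z$, the difference $\Phi_{Z+j}-\Phi_Z$ is nonincreasing in $Z$ and in $(X,a,b)$.
- **(C2)** $\Phi_Z\ge\Phi_\emptyset$.
- **(C3)** Wherever $a=b$,
$$\Phi_{\{j\}}-\Phi_\emptyset\le\partial_{X_j}\Phi_\emptyset,\qquad(1-\rho_i)\,\partial_{a_i}\Phi_\emptyset=\rho_i\,\partial_{b_i}\Phi_\emptyset .$$

The model is *monotone* if it is nondecreasing in $Z$ and in all variables. Throughout, $u=\rho a+(\mathbf 1-\rho)b$.

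The variables $Z$ and $a$ stand for planted copies, and $X$ and $b$ for the other copies. Condition (C3) says that planted copies do not stand out to first order. The next lemma makes them invisible on a whole region.

**Lemma 9.** *For every calibrated model and every $R>0$ there are $\theta,T_0>0$ and a nonnegative DR function $\Psi(z,X,a,b)$ on $[0,1]^J\times[0,\infty)^J\times[0,1+\epsilon/4]^{2I}$. It is nondecreasing in $z$ and $X$, and in all variables if the model is monotone. With $\bar\Psi(X,u)=\Psi(0,X,u,u)$, it satisfies:*

- ***(H1)** $\Psi(z,X,a,b)=\bar\Psi(X+z,u)$ if $\|a-b\|_\infty\le\theta$ and, in addition, $\|z\|_\infty\le\theta$ or $|X+z|\ge T_0$.*
- ***(H2)** $\bar\Psi(X,u)\le\Phi_\emptyset(X,u,u)+\epsilon$ on $[0,R]^J\times[0,1]^I$.*
- ***(H3)** $\Psi(\mathbf 1,0,\mathbf 1,0)\ge\Phi_J(0,\mathbf 1,0)-\epsilon$.*

The proof is in Appendix B.

### 3.2 Calibrated states give calibrated models

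Suppose Proposition 8 fails for infinitely many $M$. We may assume it always fails for the same one of the two function classes. For each such $M$, fix a failing input and run, and a calibrated state from Lemma 4. All the objects of Section 2 now depend on $M$.

For a partition $\mathcal P$ from Section 2.3, $X\in[0,r]^J$ and $a,b\in[0,1+\epsilon]^I$, define
$$\Phi^M_Z(X,a,b)=G\Big(\sum_{j\in J}X_j\,y\mathbf 1_j+\sum_{j\in Z}o\mathbf 1_j+\sum_{i\in I}\big(a_io+b_i(\mathbf 1-o)\big)\mathbf 1_i\Big).$$

**Lemma 10.** *There are an integer $s$, integers $r=r(M)\to\infty$, and a subsequence of values of $M$ with the following properties. For every fixed $K$ and each partition $\mathcal P$ in the list for $(s,r,K)$:*

*(a) the data $|\mathcal P|,I,J,\rho$ are eventually independent of $M$, and eventually $\pi(N'\setminus V_{\mathcal P})\le3\gamma$;*

*(b) the functions $\Phi_Z^M$ converge locally uniformly to a calibrated model, which is monotone if the inputs are.*

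*Proof.* Pass to a subsequence along which $\pi\{e:y_e\ge1/t\}$ converges for every integer $t$. The limits increase with $t$ to some $\Pi\le3$. Choose $s$ whose limit is at least $\Pi-\gamma/2$. Let $r\le M$ tend to infinity so slowly that $\pi\{e:y_e\ge r^{-2}\}\to\Pi$.

Then the elements that are neither dense nor sparse eventually have measure at most $\gamma$. The other inactive elements have measure tending to $0$, by Lemma 6(b). Small cells have total measure at most $\gamma$. For each $K$ the data in (a) take finitely many values, so a diagonal subsequence gives (a).

For $X\le R$, the argument of $G$ lies in $(R+2s+1)P$. Each variable moves it in a nonnegative direction that is at most $sy$. By Lemma 5(b), the functions $\Phi^M_Z$ and their second derivatives are bounded on compact sets, uniformly in $M$. So a further diagonal subsequence converges together with its gradients, and the limits have locally Lipschitz gradients. Condition (C1) and monotonicity are inherited from $G$.

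For (C2), let $U$ be the union of the cells in $Z$. The argument of $G$ in $\Phi^M_\emptyset$ is at most $x^{\rm top}$. By the DR property, (T3) and Lemma 6(a),
$$\Phi^M_Z-\Phi^M_\emptyset\ge G(x^{\rm top}+o\mathbf 1_U)-G(x^{\rm top})\ge\langle q^U,o\rangle\ge-\frac1r-\frac2M .$$

For (C3), take $a=b$ at a grid point $x$ of (T2). By concavity and (2),
$$\Phi^M_{\{j\}}-\Phi^M_\emptyset\le\langle\nabla G(x)\mathbf 1_j,o\rangle\le\langle\nabla G(x)\mathbf 1_j,y\rangle+\tfrac2M=\partial_{X_j}\Phi^M_\emptyset+\tfrac2M .$$
Also $\partial_{a_i}\Phi^M_\emptyset=\langle\nabla G(x)\mathbf 1_i,o\rangle$ and $\rho_i(\partial_{a_i}+\partial_{b_i})\Phi^M_\emptyset=\langle\nabla G(x)\mathbf 1_i,y\rangle$. These differ by at most $2/M$. The grids become dense, so (C3) holds in the limit. ∎

### 3.3 The hard construction

**Choice of scales.** Let $\Lambda=\lceil1/\gamma\rceil$ and $K_1=\max(s,\Lambda)$. Given $K_l$, apply Lemma 9 to the limit model of each partition $\mathcal P$ in the list for $K_l$, with $R=6|\mathcal P|/\gamma$. Choose an integer $K_{l+1}\ge K_l$ that is at least $6T_0/\theta$ for all these partitions. Do this for $l=1,\dots,\Lambda$.

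Only finitely many models are involved. Fix one $M\ge2C/\epsilon$ in the subsequence so large that:

- $r$ exceeds $K_{\Lambda+1}$ and every $R$;
- Lemma 10(a) holds for all these partitions;
- each $\Phi^M_Z$ is within $\epsilon$ of its limit for $X\le R$.

We construct a hard instance for the polytope $P$ of this input.

**The function.** Let $m$ be large. For each $e\in V$, independently choose a uniformly random *planted* set $O_e\subseteq[m]$ of size $\lfloor y_em\rfloor$. For $S\subseteq N\times[m]$ put
$$\xi_e=\frac{|S_e|}{y_em},\qquad a_e=\frac{|S_e\cap O_e|}{y_em},\qquad b_e=\begin{cases}|S_e\setminus O_e|/((1-y_e)m)&e\text{ dense},\\ |S_e\setminus O_e|/(y_em)&e\text{ sparse}.\end{cases}$$

Fix $l$ and a partition $\mathcal P$ in the list for $K_l$, with its function $\Psi$. Write $K=K_{l+1}$ and
$$\Gamma(t)=Ke^{1/K}(1-e^{-t/K})\le e^{1/K}\min(t,K).$$
For sparse $e$, where $\xi_e=a_e+b_e$, define
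$$z_e=1-(1-a_e)e^{-b_e/K},\qquad X_e=\Gamma(a_e+b_e)-z_e .$$
Both are nonnegative, nondecreasing and DR in $(a_e,b_e)\in[0,1]\times[0,\infty)$. This is immediate for $z_e$. For $X_e$ it follows from $X_e(0,0)=0$ and
$$\partial_{a_e}X_e=e^{-b_e/K}\big(e^{(1-a_e)/K}-1\big),\qquad\partial_{b_e}X_e=e^{-b_e/K}\Big(e^{(1-a_e)/K}-\frac{1-a_e}K\Big).$$

Let $z_j,X_j$ for $j\in J$, and $a_i,b_i$ for $i\in I$, be the $\pi$-averages of these quantities over the cells. Put $f_{l,\mathcal P}(S)=\Psi(z,X,a,b)$. Since $\Psi$ is DR and nondecreasing in $z$ and $X$, this is a DR function of the counts $|S_e\cap O_e|$ and $|S_e\setminus O_e|$. So it is nonnegative and submodular, and it is monotone if the inputs are.

The hard function $\tilde f$ is the average of $f_{l,\mathcal P}$, first over the list and then over $l\in[\Lambda]$.

**The null function.** Let $\xi^l$ equal $\Gamma(\xi_e)$ on sparse elements and $\xi_e$ on dense ones. Then
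$$X_j+z_j=\mathbb E[\xi^l\,|\,j],\qquad u_i=\rho_i\,\mathbb E[\xi^l\,|\,i].$$
So $\bar f_{l,\mathcal P}(S)=\bar\Psi(X+z,u)$ does not depend on the planted sets. Let $\bar f$ be the corresponding average.

**Lemma 11.** *For each fixed $S$, we have $\tilde f(S)=\bar f(S)$ with probability $1-e^{-\Omega(m)}$, uniformly in $S$.*

*Proof.* Let $\kappa$ be at most $\epsilon\theta/2$ for all the values of $\theta$ involved. By Hoeffding's inequality for sampling without replacement, with probability $1-e^{-\Omega(m)}$ we have $|a_e-|S_e|/m|\le\kappa$ for all $e\in V$. Assume this.

For dense $e$ we have $y_e\le1-\epsilon$, so $|a_e-b_e|\le\kappa/\epsilon\le\theta$.

For sparse $e$ we have $y_e\le1/K$, so $|S_e|/m\le\min(1,\xi_e/K)\le2\Gamma(\xi_e)/K$. Therefore
$$z_e\le a_e+1-e^{-b_e/K}\le\kappa+3\Gamma(\xi_e)/K .$$
Averaging gives $z_j\le\kappa+3(X_j+z_j)/K$. Hence either $|X+z|\ge T_0$, or $\|z\|_\infty\le\kappa+3T_0/K\le\theta$. Now apply (H1). ∎

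**Lemma 12.** *For large $m$, some $S\in P[m]$ has $\tilde f(S)\ge\mathtt{OPT}-22\epsilon$. Every $S\in P[m]$ has $\bar f(S)\le\mathtt{ALG}+20\epsilon$.*

*Proof.* The set of all planted copies is feasible, since $y\in P$. For this set, $z\to\mathbf 1$ and $a\to\mathbf 1$ as $m\to\infty$, while $b=0$ and $X\ge0$. By (H3), each $f_{l,\mathcal P}$ is eventually at least $G(o\mathbf 1_{V_{\mathcal P}})-3\epsilon$. By Lemma 5, (T1) and Lemma 10(a),
$$G(o\mathbf 1_{V_{\mathcal P}})\ge G(o)-C(3\gamma+2/M)\ge\mathtt{OPT}-19\epsilon .$$

Now let $S$ be feasible. Then $\xi\in Q$ and $\|\xi\|_1\le3$. On a large cell, the average of $\xi^l$ is at most $6|\mathcal P|/\gamma=R$. So (H2) gives
$$\bar f_{l,\mathcal P}(S)\le G\big(\mathbb E[\xi^l|\mathcal P]\,y\mathbf 1_{V_{\mathcal P}}\big)+2\epsilon .$$

Put $\xi'=\xi^l\wedge\xi\wedge K_l$. It lies in $Q$ and is at most $K_l$. Apply Lemma 7 to $\xi'$. The resulting points $\zeta_ky\mathbf 1_{V_{\mathcal P}}$ are candidates, so by Lemma 5(a) the average of $\bar f_{l,\mathcal P}(S)$ over the list is at most
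$$\mathtt{ALG}+2\epsilon+9C\gamma+C\|\xi^l-\xi'\|_1 .$$

On dense elements $\xi\le s\le K_l$, so $\xi^l=\xi'$ there. On sparse elements $\xi^l\le e^\gamma(\xi\wedge K_{l+1})$. Hence
$$\|\xi^l-\xi'\|_1\le6\gamma+\|\xi\wedge K_{l+1}\|_1-\|\xi\wedge K_l\|_1 .$$
This telescopes, so its average over $l$ is at most $9\gamma$. Finally, $C\gamma=\epsilon$. ∎

### 3.4 Proofs of the main results

*Proof of Proposition 8.* Take any algorithm for $P[m]$ with at most $2^{cm}$ queries, and fix its random bits. Its queries and output on $\bar f$ do not depend on the planted sets. If $c$ is small, Lemma 11 and a union bound show that $\tilde f=\bar f$ on all these sets with probability $1-o(1)$. In that event the algorithm runs identically on $\tilde f$, and its output has value at most $\mathtt{ALG}+20\epsilon$.

By symmetry, the optimum of $\tilde f$ is the same for all choices of planted sets, and it is at least $\mathtt{OPT}-22\epsilon$. So every ratio above $(\mathtt{ALG}+20\epsilon)/(\mathtt{OPT}-22\epsilon)$ is hard for $P$. Since $\alpha\le1$, this gives $\mathtt{ALG}\ge\alpha\cdot\mathtt{OPT}-42\epsilon$. That contradicts the choice of the input. ∎

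*Proof of Theorem 1.* The bounds on rounds and queries are in Section 2.4. Normalization, sampling and Proposition 8 together lose $O(\epsilon)\,\mathtt{OPT}$. Rescale $\epsilon$. ∎

For the corollaries we use randomized pipage rounding. For a matroid polytope, it turns $x$ into an independent set $S$ with $\mathbb Ef(S)\ge F(x)$, without queries [CCPV11, Von13].

It also gives the following *rounding step*. Suppose the class averages of $x\in[0,1]^{N\times[m]}$ lie in $(1+t)P$, where $t+\nu/m<1$. Multiply $x$ by $1-t-\nu/m$, and round inside each class, exceeding its sum by less than one. The density vector lies in $(1-\nu/m)P+\mathbf 1/m\subseteq P$. The expected value is at least $(1-t-\nu/m)F(x)$.

*Proof of Corollary 2.* The lower bound is the definition of $\alpha(P)$. For the upper bound, apply Theorem 1 to $P^{(m)}$, whose covering number is $\nu$, and then round.

It remains to check that $\alpha(P^{(m)})\ge\alpha(P)$. The refinements of $P^{(m)}$ are the constraints $P[mm']$. Given a large $m''$, put $m'=\lfloor m''/m\rfloor$. An algorithm for $P[m'']$ yields one for $P[mm']$ with loss $o(1)$: pad with null elements, and apply the rounding step with $t=1/m'$. So if $\beta$ is hard for $P^{(m)}$, every larger ratio is hard for $P$. ∎

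*Proof of Corollary 3.* Fix $P\in\mathcal C$. Running the assumed algorithm on $P^{(m)}$ and rounding gives ratio $\alpha-o(1)$ on $P[m]$ with $2^{o(m)}$ queries. So $\alpha(P)\ge\alpha$. Apply Theorem 1 with $\nu\le n$, followed by pipage rounding in the matroid case. ∎

# Appendix

## A Additional Discussion of Related Work

**Matching algorithms and hardness.** Raghavendra [Rag08] proved that one algorithm is optimal for every constraint satisfaction problem, assuming the Unique Games Conjecture, by converting its bad instances into hardness proofs. We follow that plan in the query model. The closest result for submodular functions that we know of is [arX26], which concerns the sequential threshold in the worst case over constraints. Theorem 1 gives the threshold of each individual polytope and attains it with logarithmic adaptivity. Our proof does not use [arX26].

**Symmetry gaps.** Refinements, hiding a random partition, and flattening a function near a symmetric subspace are due to [FMV11, Von13]. Step 3 below is a version of Vondrák's flattening. Layered forms of this method give lower bounds on rounds in [LLV20, GGPS26, EN26]. Making all large queries uninformative, as in Step 5, is the device of the onion construction of [BS18].

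**Calibration and regularity.** Building an indistinguishable model of an unknown object by multiplicative updates is the boosting argument of [TTV09], also used for multicalibration [HKRR18]. Lemma 7 is an energy-increment argument in the style of [FK99].

## B Missing Analysis from Section 3

*Proof of Lemma 9.* Write $T=|X|$, $v=(a,b)$ and $\Delta_Z=\Phi_Z-\Phi_\emptyset$, with $\Delta_j=\Delta_{\{j\}}$. Let $\rho_{\min}$ be the least of the numbers $\rho_i$ and $1-\rho_i$, or $1$ if $I$ is empty. Each $\Phi_Z$ is nonnegative and concave in $X_j$ on a half-line, so it is nondecreasing in $X$.

We modify the model in five steps. Each step changes the values that appear in (H2) and (H3) by as little as we wish, or only raises the value in (H3). So these two properties will follow.

**Step 1: monotonicity in $Z$.** Replace $\Phi_Z$ by $\min_{Z'\supseteq Z}\Phi_{Z'}$. This leaves $\Phi_J$ unchanged, and by (C2) it leaves $\Phi_\emptyset$ unchanged. It does not increase $\Delta_j$, so (C3) survives.

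Condition (C1) is equivalent to lattice submodularity in $(Z,X,v)$ together with concavity in each real coordinate. Partial minimization over a sublattice preserves the first property [Top78], and minima preserve the second. Now $\Phi_Z$ is nondecreasing in $Z$. For $Z\ne\emptyset$ it may be only locally Lipschitz, which is enough.

**Step 2: boundedness.** Let $D$ be large. Let $\mathrm{cap}$ be a smooth, concave, nondecreasing function that is the identity on $[0,D]$ and constant on $[D+1,\infty)$.

If the model is monotone, replace $\Phi_Z$ by $\mathrm{cap}(\Phi_Z)$. This preserves monotonicity and (C1)–(C3), and the step is complete.

Otherwise, first replace $\Phi_Z$ by
$$\mathbb E_t\,\Phi_Z\big(X+t(1+T)\mathbf 1,\ v+t\mathbf 1\big),$$
where $t$ is uniform on $[0,t_0]$ and $t_0\le\epsilon/2$ is small. The range of $v$ shrinks to $[0,1+\epsilon/2]^{2I}$. The substitution is affine with nonnegative coefficients and preserves $a=b$. So (C1)–(C3) and monotonicity in $Z$ survive; for (C3) we use that $\Phi_\emptyset$ is nondecreasing in $X$.

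The old $\Delta_Z$ is nonincreasing and takes values in $[0,\Delta_J(0)]$. So the integral over $t$ of
$$(1+T)\sum_j|\partial_{X_j}\Delta_Z|+\|\nabla_v\Delta_Z\|_1,$$
evaluated along the segment above, is at most $\Delta_J(0)$. Consequently, for some constant $A$, the new functions satisfy almost everywhere
$$0\le\Delta_Z\le A,\qquad|\partial_{X_j}\Delta_Z|\le\frac A{1+T},\qquad\|\nabla_v\Delta_Z\|_\infty\le A .$$

Let $\varphi(T)=(1-T/D)_+^2$. Define $W_D$ by $W_D(0)=0$ and $W_D'(T)=\frac{8A}D\big(\ln\frac{1+D}{1+T}\big)_+$. Replace $\Phi_Z$ by
$$\Phi_\emptyset(\mathrm{cap}(X),v)+\varphi(T)\Delta_Z(X,v)+W_D(T)+\frac A{\rho_{\min}}\big(1-\varphi(T)\big)\sum_i(2-u_i),$$
where $\mathrm{cap}$ acts on each coordinate.

We check that this function is DR. Its first term is DR because $\Phi_\emptyset$ is nondecreasing in $X$. Where $\varphi>0$, the cap is inactive and the first two terms equal $(1-\varphi)\Phi_\emptyset+\varphi\Phi_Z$. So the only possibly positive contributions to second derivatives come from differentiating $\varphi$ in $\varphi\Delta_Z$. They occur only for $T<D$.

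- In a pair of $X$ variables, the contribution is at most $\frac{4A}{D(1+T)}+\frac{2A}{D^2}\le\frac{8A}{D(1+T)}$. This is cancelled by $W_D''$.
- In an $X$ variable and a $v$ variable, it is at most $A|\varphi'|$. This is cancelled by the last term, which is itself DR.

The new differences $\varphi\cdot(\Phi_{Z+j}-\Phi_Z)$ are nonnegative and nonincreasing, so (C1) and (C2) hold. The two added terms are nondecreasing in $X$ and depend on $v$ only through $u$, so (C3) holds. The function $\Phi_\emptyset$ still has a locally Lipschitz gradient.

As $D\to\infty$, the new functions converge locally uniformly to the old ones. For fixed $D$, they do not depend on $X_j$ once $X_j\ge D+1$.

In both cases we now have a constant $B$ such that $\Phi_Z\le B-1$ and every $v$-derivative of $\Phi_Z$ is at least $-(B-1)$. Define
$$H(u)=B+\frac B{\rho_{\min}}\sum_i(2-u_i),$$
or $H=B$ in the monotone case. Fix $T_0$ so large that $|J|R\cdot H(0)/T_0\le\epsilon/4$.

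Steps 3 and 4 take place on the compact box $X\le T_0+2$. They use constants $\eta\gg\kappa\gg\theta$, chosen in this order.

**Step 3: flattening in $a-b$.** Add $\eta T$ to every $\Phi_Z$. Then $\Delta_j-\partial_{X_j}\Phi_\emptyset\le-\eta$ wherever $a=b$.

Let $E(X,a,b)=\Phi_\emptyset(X,a,b)-\Phi_\emptyset(X,u,u)$. By (C3), both $E$ and $\nabla E$ vanish on $a=b$. So, with $\varrho=\|a-b\|_2$, we have $|E|=O(\varrho^2)$ and $\|\nabla E\|=O(\varrho)$.

Choose a smooth cutoff $\chi(a-b)\in[0,1]$ that equals $1$ near $\varrho=0$ and $0$ for $\varrho\ge\kappa$, with
$$\|\nabla\chi\|=O(\kappa/\varrho),\qquad\|\nabla^2\chi\|=O(\kappa/\varrho^2).$$
A sufficiently slowly varying function of $\ln\varrho$ has these properties. Replace $\Phi_\emptyset$ by $\Phi_\emptyset-\chi E$, and leave the other $\Phi_Z$ unchanged.

The value and gradient of $\Phi_\emptyset$ change by $O(\kappa)$, and they do not change on $a=b$. Up to $O(\kappa)$, the new Hessian is a convex combination of the Hessians of the DR functions $\Phi_\emptyset(X,a,b)$ and $\Phi_\emptyset(X,u,u)$.

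Now convolve every $\Phi_Z$ with one smooth kernel supported in a sufficiently small cube of nonnegative shifts. We obtain smooth functions on $X\le T_0+1$, $v\le1+\epsilon/4$, with two properties.

(i) Nonnegativity, the monotonicity properties, the bounds involving $B-1$, and the derivative inequalities expressing (C1) all hold up to an additive $O(\kappa)$.

(ii) For small enough $\theta$ and $\|a-b\|_\infty\le\theta$, we have $\Phi_\emptyset(X,a,b)=\Phi_\emptyset(X,u,u)$ and $\Delta_j-\partial_{X_j}\Phi_\emptyset\le-\eta/2$.

**Step 4: flattening in $z$.** Let $\sigma$ be smooth, with $0\le\sigma'\le1$, $\sigma(x)=0$ for $x\le-\eta/2$, and $\sigma(x)\ge x+\eta/4$ for all $x$. Split $z=t+\tilde z$, where $t_j=\min(z_j,\theta)$. For $X\le T_0$ define
$$\Psi_0=\mathbb E_{Z\sim\tilde z}\,\Phi_Z(X,v)+\Phi_\emptyset(X+t,v)-\Phi_\emptyset(X,v)+\sum_jt_j\,\sigma\big(\Delta_j(X,v)-\partial_{X_j}\Phi_\emptyset(X,v)\big).$$
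Here $Z$ contains each $j$ independently with probability $\tilde z_j$.

Regard $t,\tilde z,X,v$ as independent variables. We claim that every second derivative of $\Psi_0$ is at most $O(\kappa)$ once $\theta$ is small enough. For $t_j$ together with a coordinate $x$ of $(X,v)$, the derivative is
$$(1-\sigma')\,\partial_x\partial_{X_j}\Phi_\emptyset+\sigma'\,\partial_x\Delta_j+O(\theta),$$
which is at most $O(\kappa)$ by (i). For a $t$ variable together with a $\tilde z$ variable, it is $0$. In every other case it is, up to $O(\theta)$, an average of quantities bounded in (i). We also have
$$\partial_{t_j}\Psi_0\ge\Delta_j+\eta/4-O(\theta)\ge\Delta_j+O(\kappa)\ge\partial_{\tilde z_j}\Psi_0\ge-O(\kappa).$$

Fix a smooth $h$ with $h\ge1$, $h'\ge1$ and $h''\le-1$ on the relevant range. Put
$$\Psi_1=\Psi_0+\kappa'\,h\big(|X+z|+|u|\big),$$
where $\kappa'=O(\kappa)$ is large enough to absorb the errors above. Then $\Psi_1$ is nonnegative and DR in $(t,\tilde z,X,v)$. It is nondecreasing in $t,\tilde z,X$, and also in $v$ in the monotone case.

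As $z_j$ crosses $\theta$, the derivative in $z_j$ switches from $\partial_{t_j}\Psi_1$ to the smaller $\partial_{\tilde z_j}\Psi_1$. So $\Psi_1$ is DR in $(z,X,v)$.

If $\|z\|_\infty\le\theta$ and $\|a-b\|_\infty\le\theta$, then $\tilde z=0$, and the $\sigma$ terms vanish by (ii). There $\Psi_1$ depends only on $(X+z,u)$. Also $\Psi_0=\Phi_\emptyset$ at $z=0$, and $\Psi_0=\Phi_J+O(\theta)$ at $z=\mathbf 1$.

For small $\eta,\kappa,\theta$, we have $\Psi_1\le B$, and its $v$-derivatives are at least $-B$. Extend $\Psi_1$ to all $X$ by evaluating it at $X\wedge T_0$. This preserves the DR property, monotonicity and these two bounds.

**Step 5: saturation.** Define
$$\Psi=H(u)-\Big(1-\frac{|X+z|}{T_0}\Big)_+\big(H(u)-\Psi_1\big).$$
Both factors of the product are nonnegative and nonincreasing in every variable, and all their second derivatives are nonnegative. The product inherits these properties. Since $H$ is affine, $\Psi$ is DR. It is nondecreasing in $z$ and $X$, and in the monotone case also in $v$. Moreover,
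$$0\le\Psi_1\le\Psi\le\Psi_1+|X+z|\,H(0)/T_0 .$$
With the choice of $T_0$, this gives (H2) and (H3).

If $|X+z|\ge T_0$, then $\Psi=H(u)$. Otherwise, Step 4 shows that $\Psi$ depends only on $(X+z,u)$ when $\|z\|_\infty\le\theta$ and $\|a-b\|_\infty\le\theta$. This is (H1). ∎
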